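\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\def\eop{\hfill\rule{6pt}{6pt}}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Dir}{\mathrm{Dir}}

\begin{document}

\title{A short proof of Harris recurrence\\ for a continuous cell sorting model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Emily and Fran\c cois modeled cell sorting by a Gibbsian marked point process
whose energy depends on a Dirichlet tiling. Their main theorem states that the
insertion-deletion algorithm for this model is Harris recurrent. We derive it
from two elementary bounds, one on the number of cells and one on the cost of a
deletion. The proof needs no local stability lemma, no estimate on Delaunay
triangles, no reversibility and no general recurrence theorem, and it also
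gives uniform ergodicity. A separate argument shows that, with the usual
Hastings factor, the assumption on the distances between cells can be removed.
\end{abstract}

\noindent
{\it {\bf Keywords:} Cell Sorting - Dirichlet Tiling - Metropolis Algorithm -
Harris Recurrence.}

\section{Introduction}

When cells of different types are mixed, they can separate into organized
tissues. Steinberg attributed this behavior to differences in adhesion energy
\cite{Ste}, and Graner and Glazier turned his hypothesis into a lattice model
\cite{GG}. Emily and Fran\c cois replaced the lattice by the Dirichlet tiling of
a marked point pattern \cite{EF} (see also their later article \cite{EF2}).
They simulate the model by inserting and deleting cells. Proposition~1 of
\cite{EF} states that the resulting Markov chain is Harris recurrent, so that no
initial configuration is exceptional.

The argument of \cite{EF} has three stages. First, the angles of the Delaunay
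triangles are bounded from below, which controls the size of a cell and its
number of neighbors. Second, following Bertin, Billiot and Drouilhet \cite{BBD},
the energy change caused by an insertion is split into four terms that are
estimated separately. The outcome is called local stability. Third, the
irreducibility results of Geyer and M\o ller \cite{GM} are combined with an
adaptation, only sketched there, of a theorem of Tierney \cite{Tie}. A standard
alternative to the third stage is to reach the empty configuration by successive
deletions. This idea comes from \cite{GM}, and it is known to give uniform
ergodicity for locally stable models with a bounded number of points (see
\cite[Chapter~7]{MW}). Applying that result still requires local stability,
which is the purpose of the first two stages.

In this note we keep the successive deletions and dispense with local stability.
The simulation takes place in a bounded region, and Harris recurrence is not
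affected if the constants depend on that region. There is then no need to know
which edges a move modifies: one may allow all of them to change.

Section~\ref{Sec:Model} recalls the model, and Section~\ref{Sec:Math} proves the
theorem. Section~\ref{Sec:Results}, which the proof does not use, examines the
assumption on distances.

\section{The continuous cell model}\label{Sec:Model}

\paragraph{Configurations.}
Let $W\subset\R^2$ be a bounded region with area $|W|$ and diameter $L$, and let
$M$ be the set of cell types, which need not be finite. A configuration is a
finite set $\varphi=\{(x_1,\tau_1),\dots,(x_n,\tau_n)\}$ with distinct centers
$x_i\in W$ and types $\tau_i\in M$. The cell $\Dir(x_i)$ consists of the points
of the plane whose nearest center is $x_i$. Two centers are neighbors, written
$i\sim j$, when their cells have an edge in common. This edge is denoted by
$\Dir(x_i\cap x_j)$. All sets and functions are assumed measurable.

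\paragraph{The energy.}
The Hamiltonian of \cite{EF} is
\begin{equation}\label{Eq:H}
H(\varphi)=\sum_{i\sim j}|\Dir(x_i\cap x_j)|\,J(\tau_i,\tau_j)
+\lambda\sum_i\big(|\Dir(x_i)|-A_{\tau_i}\big)^2\,\Gamma(A_{\tau_i}),
\end{equation}
with $H(\emptyset)=0$. The first sum runs over unordered pairs, $J$ is the
interaction between types, $\lambda\geq0$ is the elasticity and $A_\tau$ is a
target area. The factor $\Gamma(A)$ equals $1$ if $A\geq0$ and $0$ otherwise.

The outer cells of a finite configuration are unbounded, so \eqref{Eq:H} needs a
boundary convention, which \cite{EF} leaves implicit. We measure lengths and
areas inside $W$. A frame of fixed cells can be used instead, as explained at
the end of Section~\ref{Sec:Math}.

\section{Model simulation and Harris recurrence}\label{Sec:Math}

\paragraph{Simulation.}
Each step proposes a deletion with probability $q\in(0,1)$, and an insertion
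otherwise. A proposal that changes the energy by $\Delta_H$ is accepted with
probability $\min(1,e^{-\theta\Delta_H})$, where $\theta\geq0$ is the adhesion
strength. A deletion proposed at $\emptyset$ has no effect. We allow any rule,
depending on the current state, for choosing the cell to be deleted or inserted.
We also allow insertions to be refused, for instance when the new center is too
close to an old one. The transition kernel is denoted by $P$.

\paragraph{Harris recurrence.}
A chain is Harris recurrent if, for some non-zero $\sigma$-finite measure $\nu$,
every set $B$ with $\nu(B)>0$ is almost surely visited infinitely often from
every initial state. The following statement is Proposition~1 of \cite{EF}.

\begin{prop}\label{Pro:HR}
Suppose that $|J|\leq K_J$ and that, in every state of the chain,
\begin{equation}\label{Eq:Dist}
i\sim j\quad\Longrightarrow\quad d\leq|x_i-x_j|\leq D,
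\end{equation}
where $0<d<D<\infty$. Then the chain is Harris recurrent.
\end{prop}

\paragraph{Proof.}
By Lemma~\ref{Lem:Bounds} below, a state has at most $N$ cells, and a deletion
raises the energy by at most $C$. Put $\varepsilon=qe^{-\theta C}$. At each step,
with probability at least $\varepsilon$, a non-empty state loses a cell and the
empty state remains empty. Therefore
\begin{equation}\label{Eq:Doeblin}
P^N(\varphi,\{\emptyset\})\geq\varepsilon^N\qquad\text{for every state }\varphi.
\end{equation}
For any $t$, the probability of avoiding $\emptyset$ at all the times
$t+N,\dots,t+kN$ is thus at most $(1-\varepsilon^N)^k$, which tends to $0$ as
$k\to\infty$. Hence $\emptyset$ is almost surely visited infinitely often from
every initial state, and we can take $\nu=\delta_\emptyset$. \eop

\begin{lemma}\label{Lem:Bounds}
With the hypotheses of Proposition~\ref{Pro:HR},
\begin{enumerate}
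\item a state has at most $N=\lfloor(1+2L/d)^2\rfloor$ cells;
\item deleting a cell from a state raises $H$ by at most
$C=K_JLN^2+\lambda|W|^2$.
\end{enumerate}
\end{lemma}

Each item is checked in one paragraph at the beginning of the Appendix. The rest
of this section consists of remarks.

\paragraph{Stronger forms of the conclusion.}
Some authors require $\nu$ to be a maximal irreducibility measure, here
$\nu=\sum_{t\geq1}2^{-t}P^t(\emptyset,\cdot)$. This choice works too. The
excursions from $\emptyset$ are independent and identically distributed. If
$\nu(B)>0$, each meets $B$ with positive probability, so infinitely many do.

Convergence follows by Doeblin's classical argument. By \eqref{Eq:Doeblin}, the
map $\mu\mapsto\mu P^N$ contracts the total variation distance between
probability measures by the factor $1-\varepsilon^N$. It has a unique fixed
point $\pi$, and $\pi P=\pi$ because $\pi P$ is also fixed. Consequently,
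\[
|P^t(\varphi,B)-\pi(B)|\leq(1-\varepsilon^N)^{\lfloor t/N\rfloor}
\qquad\text{for all }\varphi,\ B,\ t.
\]
In particular $\pi(B)>0$ implies $\nu(B)>0$, so the chain is also Harris
recurrent with respect to its invariant law.

\paragraph{Variants of the algorithm.}
In the sampler of \cite{GM}, a deletion from $n$ cells carries a Hastings
factor: it is accepted with probability $\min(1,(n/z)e^{-\theta\Delta_H})$ for a
constant $z>0$. The proof applies with $\varepsilon$ multiplied by $\min(1,1/z)$.
One may also enclose the insertion region in a frame of $m$ fixed cells, and
take $W$ so large that no inner cell is cut. The frame then plays the role of
$\emptyset$, and $N+m$ replaces $N$ in the constant $C$.

\section{Results on the distance assumption}\label{Sec:Results}

The algorithm of \cite{EF} accepts every deletion with positive probability, and
the argument given there relies on this through the heredity of the density.
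Proposition~\ref{Pro:HR} is stated for that algorithm. Condition \eqref{Eq:Dist}
is then restrictive, since it passes to every subset of a state. It holds, for
example, when $D\geq L$ and centers closer than $d$ are forbidden. We now
consider two other ways of treating it.

\subsection{Refusing deletions}

One might enforce \eqref{Eq:Dist} by refusing all moves that violate it,
including deletions. The statement is false for this modified algorithm. The
obstruction is the rigidity of constrained tilings, which Dereudre and Lavancier
pointed out for related models \cite[Section~3.2]{DL}.

Let $W$ be the closed unit disc, $d=0.8$ and $D=1.5$. Take the origin and the
vertices of an inscribed regular pentagon, and move these six centers slightly
within $W$ so that no four lie on a circle. The neighbor pairs are the spokes
and the sides, with lengths close to $1$ and $1.18$, so \eqref{Eq:Dist} holds.
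Every point of $W$ is within $0.7$ of a center. Since a closest pair is always a
neighbor pair (see the Appendix), every insertion is refused. Deleting a vertex
makes a diagonal of the pentagon a side of the convex hull. Deleting the middle
point leaves a pentagon whose Delaunay triangulation contains a diagonal. In
both cases two neighbors are at distance close to $1.90$, so every deletion is
refused. All these configurations are therefore absorbing, and a chain with two
absorbing states is not Harris recurrent.

\subsection{Removing the assumption}

One might instead let the chain run on all configurations, and either drop
\eqref{Eq:Dist} or regard it as a cutoff on the interaction. Here we use the
sampler of \cite{GM}. The deleted cell is chosen uniformly, and the inserted
cell is drawn from a fixed law $\rho$ on $W\times M$ whose first marginal has no
atoms. In the acceptance probability, $e^{-\theta\Delta_H}$ is multiplied by
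$n/z$ for a move from $n$ to $n-1$ cells, and by $z/n$ for the reverse move.

\begin{prop}\label{Pro:Free}
If $|J|\leq K_J$, this chain is Harris recurrent on the set of all
configurations. The same holds if the first sum in \eqref{Eq:H} is restricted to
neighbors whose distance lies in $[d,D]$.
\end{prop}

The number of cells is now unbounded, and the Appendix gives a different proof.
It borrows the use of harmonic functions from Tierney \cite{Tie}. Its induction
on frozen cells follows the treatment of frozen coordinates, in fixed dimension,
by Chan and Geyer \cite{CG} and by Roberts and Rosenthal \cite[Section~5]{RR}.

\section{Discussion}

Proposition~\ref{Pro:HR} holds because $N$ consecutive deletions empty the
region. The proof uses neither the upper distance $D$ nor any property of the
insertions, and it needs no bound on the target areas. It also avoids a
difficulty in the original argument. When $D\geq2d$, a triangle with sides $d$,
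$d$ and almost $2d$ satisfies \eqref{Eq:Dist} and has arbitrarily small angles,
so the angle bound of \cite[Lemma~2]{EF} requires an additional hypothesis.

Our constant $C$ grows with the region, so we do not obtain a local stability
bound that is independent of $W$. For the same reason, the convergence rate in
Section~\ref{Sec:Math} is too weak to guide the length of an actual simulation.
Realistic mixing times would require a finer study of the tiling.

\section*{Appendix}

\paragraph{Proof of Lemma \ref{Lem:Bounds}}\

{\bf 1.} We recall why a closest pair of centers $x_i,x_j$ are neighbors. The
closed disc with diameter $[x_i,x_j]$ contains no other center, so the points of
their bisector near the midpoint have $x_i$ and $x_j$ as nearest centers. By
\eqref{Eq:Dist}, all centers are therefore at least $d$ apart. The open discs of
radius $d/2$ around them are disjoint and lie in a disc of radius $L+d/2$.
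Comparing areas gives $n\leq(1+2L/d)^2$.

{\bf 2.} Both before and after the deletion, the first sum in \eqref{Eq:H} has at
most $N^2/2$ terms, each of absolute value at most $K_JL$. It thus changes by at
most $K_JLN^2$. In the second sum, the term that disappears is non-negative. The
area of each remaining cell goes from $a_i$ to some $a_i'\geq a_i$, and for
$A\geq0$,
\[
(a_i'-A)^2-(a_i-A)^2=(a_i')^2-a_i^2-2A(a_i'-a_i)\leq(a_i')^2 .
\]
Cells with a negative target area contribute nothing. Since
$\sum_i a_i'\leq|W|$, the second part of $H$ increases by at most
$\lambda|W|^2$. \eop

\bigskip

This completes the proof of Proposition~\ref{Pro:HR}. What follows concerns only
the extension in Section~\ref{Sec:Results}.

\paragraph{Proof of Proposition \ref{Pro:Free}}\

Write $n(\varphi)$ for the number of cells, and put $\kappa=z(1-q)/q$ and
$w(\varphi)=\kappa^{n(\varphi)}e^{-\theta H(\varphi)}$. Regard
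$\Lambda=\sum_{m\geq0}\rho^{\otimes m}/m!$ as a measure on configurations. Then
$\Lambda(\{\emptyset\})=1$, and the symmetry of $\rho^{\otimes m}$ gives Mecke's
identity
\begin{equation}\label{Eq:Mecke}
\iint F(\eta\cup\xi,\xi)\,\rho(d\xi)\,\Lambda(d\eta)
=\int\sum_{\xi\in\eta}F(\eta,\xi)\,\Lambda(d\eta).
\end{equation}
The neighbor graph is planar, so it has at most $3n(\varphi)$ edges. With or
without the cutoff, $H(\varphi)\geq-3K_JL\,n(\varphi)$. Hence
$\int w(S\cup\eta)\,\Lambda(d\eta)<\infty$ for every configuration $S$.

Let $b(\varphi,\xi)\rho(d\xi)$ be the probability that a step from $\varphi$
inserts $\xi$, and let $r(\varphi,\xi)>0$ be the probability that it removes
$\xi\in\varphi$. With $n=n(\varphi)+1$, the acceptance rules give
\begin{equation}\label{Eq:Balance}
w(\varphi)\,b(\varphi,\xi)
=(1-q)\kappa^{n-1}\min\Big(e^{-\theta H(\varphi)},
\frac zn\,e^{-\theta H(\varphi\cup\xi)}\Big)
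=w(\varphi\cup\xi)\,r(\varphi\cup\xi,\xi).
\end{equation}

Let $u(\varphi)$ be the probability that the chain started at $\varphi$ is never
empty. We have $u(\emptyset)=0$ and $u=Pu$ elsewhere, so $u\,(u-Pu)=0$
everywhere. Explicitly,
\begin{equation}\label{Eq:Harm}
u(\varphi)\int b(\varphi,\xi)\big(u(\varphi)-u(\varphi\cup\xi)\big)\rho(d\xi)
+u(\varphi)\sum_{\xi\in\varphi}r(\varphi,\xi)
\big(u(\varphi)-u(\varphi\setminus\xi)\big)=0 .
\end{equation}
We show by induction on $n(S)$ that, for every configuration $S$,
\begin{equation}\label{Eq:Claim}
u(S\cup\eta)=0\quad\text{for $\Lambda$-almost every }\eta .
\end{equation}

Set $\varphi=S\cup\eta$, multiply \eqref{Eq:Harm} by $w(\varphi)$ and integrate
over $\eta$. Both terms are absolutely integrable because $0\leq u\leq1$. By
\eqref{Eq:Balance} and \eqref{Eq:Mecke}, the first term becomes
\[
-\int w(\varphi)\sum_{\xi\in\eta}r(\varphi,\xi)\,u(\varphi\setminus\xi)
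\big(u(\varphi)-u(\varphi\setminus\xi)\big)\,\Lambda(d\eta).
\]
The sum can be extended to all $\xi\in\varphi$, since for $\xi\in S$ the
induction hypothesis gives $u(\varphi\setminus\xi)=0$ almost everywhere. Adding
the second term, we get
\[
\int w(\varphi)\sum_{\xi\in\varphi}r(\varphi,\xi)
\big(u(\varphi)-u(\varphi\setminus\xi)\big)^2\,\Lambda(d\eta)=0 .
\]
Thus, for almost every $\eta$, we have $u(\varphi)=u(\varphi\setminus\xi)$ for
all $\xi\in\varphi$. If $S=\emptyset$, removing the cells one at a time and using
Fubini's theorem gives $u(\eta)=u(\emptyset)=0$ almost everywhere. If
$S\neq\emptyset$, we choose $\xi\in S$ and apply the induction hypothesis. This
proves \eqref{Eq:Claim}.

Since $\Lambda(\{\emptyset\})=1$, we may take $\eta=\emptyset$ in
\eqref{Eq:Claim}, and so $u(S)=0$ for every $S$. The chain therefore reaches
$\emptyset$ almost surely from every state. By the Markov property it does so
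infinitely often, which gives Harris recurrence as in Section~\ref{Sec:Math}.
\eop

\end{document}
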